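\documentclass[a4paper,USenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\pdfoutput=1
\hideLIPIcs
\nolinenumbers

\title{A short soundness proof for a weakly monotonic, logically constrained HORPO}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A short soundness proof for a constrained HORPO}

\authorrunning{Claude}
\Copyright{Claude}

\ccsdesc[500]{Theory of computation~Equational logic and rewriting}

\keywords{Higher-order term rewriting, constrained rewriting, reduction pairs, ordinals}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\nf}{{\downarrow_\kappa}}
\newcommand{\arrcalc}{\rightarrow_\kappa}
\newcommand{\arrtype}{\Rightarrow}

\newcommand{\grmain}{\sqsupset}
\newcommand{\geqmain}{\sqsupseteq}

\newcommand{\rpo}{\mathrel{{\succ}\!\!{\succ}}}
\newcommand{\geqth}{\succeq_\varphi^L}
\newcommand{\grth}{\succ_\varphi^L}
\newcommand{\rpoth}{\rpo_\varphi^L}

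\newcommand{\grpred}{\rhd}
\newcommand{\geqpred}{\unrhd}
\newcommand{\eqpred}{\equiv}

\newcommand{\grsort}{\blacktriangleright}
\newcommand{\geqsort}{\mathrel{\underline{\blacktriangleright}}}

\newcommand{\afun}{\mathtt{f}}
\newcommand{\bfun}{\mathtt{g}}
\newcommand{\cfun}{\mathtt{c}}
\newcommand{\filter}{\pi}

\newcommand{\Comp}{\mathcal{C}}
\newcommand{\key}{\mathit{key}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\ins}[1]{\overline{#1}}

\begin{document}

\maketitle

\begin{abstract}
Kop defined a higher-order recursive path ordering with argument filters and lexicographic status
for Logically Constrained Simply Typed Rewriting Systems (LCSTRSs).  After two necessary corrections
to its printed definition, it is a constrained reduction pair whenever the precedence and the value
orderings are well-founded and arities are bounded within each precedence class.  We give a shorter
proof of this theorem.  Instead of analyzing an auxiliary path ordering, we assign ordinals to terms
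by a greedy rule.  A single induction on derivations then suffices.
\end{abstract}

\section{Introduction}

This note gives a new proof of the main result of Kop~\cite{kop:24}: her filtered variant
$(\succeq,\succ)$ of HORPO~\cite{jou:rub:99} for LCSTRSs~\cite{guo:kop:24} is a constrained
reduction pair, in the following sense.  Here $\arrcalc$ is the calculation relation and $s\nf$ is
the $\arrcalc$-normal form of $s$.  What we need about LCSTRSs is recalled in
Section~\ref{sec:ingredients}.

\begin{definition}[\cite{kop:24}]\label{def:redpair}
A \emph{constrained relation} $R$ consists of statements $s\ R_\varphi^L\ t$, with $s,t$ terms of
equal type, $\varphi$ a constraint and $L$ a set of variables.  Call a substitution
\emph{admissible} for $\varphi,L$ if it respects $\varphi$ and sends every variable of $L$ to a
ground theory term.  A relation $R'$ on terms \emph{covers} $R$ if $(s\gamma)\nf\ R'\ (t\gamma)\nf$
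whenever $s\ R_\varphi^L\ t$ and $\gamma$ is admissible for $\varphi,L$.

Two constrained relations $\succeq,\succ$ form a \emph{constrained reduction pair} if they are
covered by relations $\geqmain$ and $\grmain$, respectively, for which:
\begin{itemize}
\item $\geqmain$ is reflexive, includes $\arrcalc$, and is monotonic (closed under contexts);
\item $\grmain$ is well-founded;
\item at least one of ${\geqmain} \cdot {\grmain}$ and ${\grmain} \cdot {\geqmain}$ is included in
  $\grmain^+$.
\end{itemize}
\end{definition}

We make no assumptions beyond those of~\cite{kop:24}.  Thus the signature may be infinite, the
precedence and the value orderings are well-founded, and equivalent symbols have bounded arity.  The
printed definition of $(\succeq,\succ)$ does omit two premises on which the proof in~\cite{kop:24}
relies.  We restore them; Remark~\ref{rem:corrections} shows that the theorem is false if either is
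left out.

The only earlier proof we know is the original one.  It obtains $(\geqmain,\grmain)$ from a second,
unconstrained HORPO, made of four recursively defined relations.  Separate inductions establish the
properties of its equivalence, compatibility and monotonicity.  Three computability lemmas give
well-foundedness, and a last induction gives coverage.  The methods of Buchholz~\cite{buc:95} and
Goubault-Larrecq~\cite{gou:01} likewise start from a recursively defined relation and show that it
is well-founded, as does recent work on untyped applicative terms~\cite{hir:sai:tan:yac:26}.

We start from the ordinals instead.  In Section~\ref{sec:unconstrained} we hand them out to terms in
increasing order, each time choosing the lexicographically least terms among those whose arguments
are computable \emph{relative to the terms ranked so far}.  Terms are then compared by their
ordinals.  Well-foundedness, transitivity and compatibility are immediate, monotonicity takes a few
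lines, and the three computability lemmas are replaced by the observation that the process must
stop.  Only the coverage induction remains (Section~\ref{sec:constrained}).  The price is a
transfinite recursion, and a covering pair that is not closed under substitution, which
Definition~\ref{def:redpair} does not ask for.

Several ingredients are borrowed.  Lifting a predicate to higher types is Tait's
method~\cite{tai:67}, and our treatment of the path ordering clauses follows the usual computability
argument~\cite{jou:rub:99,kop:24}.  Functions are compared pointwise, as in van de Pol's weakly
monotonic functionals~\cite{pol:96}.  The ranking is a non-monotone inductive
definition~\cite{mos:74}, modeled on the collapsing function $\vartheta$ of Rathjen and
Weiermann~\cite{rat:wei:93}.  Our contribution is to use such a ranking in place of the auxiliary
ordering.

Throughout, $\iota$ is a sort, $\sigma,\tau$ are types, $\afun,\bfun$ are function symbols, $x$ is a
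variable, $v,w$ are values, and $\delta$ is a positive ordinal.

\section{An unconstrained pair for curried systems}\label{sec:unconstrained}

Terms are built by application from typed function symbols and typed variables, and there are
variables of every type.  In this section all sorts are identified, so ``type'' means type
structure.  The \emph{arity} of $\afun :: \sigma_1 \arrtype \dots \arrtype \sigma_m \arrtype \iota$
is $m$.  The construction has two parameters:
\begin{itemize}
\item a \emph{precedence}: a quasi-ordering $\geqpred$ on the function symbols, with well-founded
  strict part $\grpred$ and equivalence $\eqpred$, such that arities are bounded in each
  $\eqpred$-class $[\afun]$;
\item a \emph{filter}: a set $\filter(\afun) \subseteq \{1,\dots,m\}$ for each symbol $\afun$ of
  arity $m$.  In $\afun\ s_1 \cdots s_n$, the argument $s_i$ is \emph{regarded} if
  $i \in \filter(\afun)$.
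\end{itemize}
A \emph{call} is a term of base type headed by a function symbol.  A \emph{completion} of a term $s$
is a possibly empty list of terms $\vec{u}$ such that $s\ \vec{u}$ has base type.

\subsection{Ranks}

We will give each term $s$ of base type an ordinal $|s|$, its \emph{rank}.  The rule for doing so
uses three notions that are derived from ranks.
\begin{itemize}
\item The set $\Comp_\delta$ is defined by induction on types.  It contains a term of base type if
  that term has a rank below $\delta$.  It contains $s :: \sigma \arrtype \tau$ if
  $s\ u \in \Comp_\delta$ for all $u :: \sigma$ in $\Comp_\delta$.  A call is \emph{ready at
  $\delta$} if its regarded arguments are in $\Comp_\delta$.
\item The \emph{weight} of a term $s$ is $\|s\| = |s\ \vec{x}|$, where $\vec{x}$ is a completion by
  variables, fixed once for each type.
\item The \emph{key} of a call $s = \afun\ s_1 \cdots s_m$ is $\key(s) = ([\afun],k_1,\dots,k_N)$.
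  Here $N$ is the largest arity in $[\afun]$, and $k_i$ is $\|s_i\|$ if $i \in \filter(\afun)$ and
  $0$ otherwise.
\end{itemize}
Keys are compared lexicographically, using $\grpred$ in the first component.  This order is
well-founded: in a descending sequence the class eventually stays the same, and from then on we
compare tuples of ordinals of a fixed length.

\begin{definition}\label{def:rank}
Base-type terms headed by a variable have rank $0$.  At stage $\delta > 0$, the \emph{candidates}
are the calls that are ready at $\delta$ and were not ranked at an earlier stage.  Rank $\delta$ is
given to all candidates whose key is minimal among the keys of the candidates.
\end{definition}

This is a valid transfinite recursion.  The set $\Comp_\delta$ depends only on earlier stages.  It
contains all variables and is closed under application, so the weight of each of its members was
also determined earlier.  Hence the keys of the candidates are known at stage $\delta$.  Ranks,
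weights and keys never change once they are determined.  (At higher types $\Comp_\delta$ need not
grow with $\delta$, and we will not use that it does.)

\begin{lemma}\label{lem:total}
Every term of base type has a rank.
\end{lemma}

\begin{proof}
A stage that has a candidate ranks a new term.  Since the terms form a set, some stage $\delta$ has
no candidate.  Then every call whose arguments are in $\Comp_\delta$ has a rank below $\delta$,
which says that every function symbol is in $\Comp_\delta$.  As $\Comp_\delta$ also contains the
variables and is closed under application, it contains all terms.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $s$ be a call and $\delta = |s|$.  Then $s$ is ready at $\delta$, and for every call $t$ that is
ready at $\delta$:
\[
\key(s) > \key(t) \text{ implies } |s| > |t|,
\qquad\text{and}\qquad
\key(s) = \key(t) \text{ implies } |s| \geq |t|.
\]
\end{lemma}

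\begin{proof}
By definition, $s$ is a candidate with minimal key at stage $\delta$.  If $|t| < \delta$ we are
done.  Otherwise $t$ is a candidate too.  So its key is not smaller than that of $s$, and if the
keys are equal then $t$ also gets rank $\delta$.
\end{proof}

\subsection{Decrease}

For terms $s,t$ of the same type, we define:
\begin{itemize}
\item $s \geqmain t$ if $|s\ \vec{u}| \geq |t\ \vec{u}|$ for every completion $\vec{u}$;
\item $s \grmain t$ if $|s\ \vec{u}| > |t\ \vec{u}|$ for every completion $\vec{u}$.
\end{itemize}

\subsection{Properties}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item\label{it:order} $\geqmain$ is a quasi-ordering that includes $\grmain$, and both
  ${\geqmain} \cdot {\grmain}$ and ${\grmain} \cdot {\geqmain}$ are included in $\grmain$.
\item\label{it:weight} $s \geqmain t$ implies $\|s\| \geq \|t\|$, and $s \grmain t$ implies
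  $\|s\| > \|t\|$.  Hence $\grmain$ is well-founded.
\item\label{it:down} If $s \in \Comp_\delta$ and $s \geqmain t$, then $t \in \Comp_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (\ref{it:order}) is inherited from the ordinals.  For (\ref{it:weight}), take the completion
$\vec{x}$.  For (\ref{it:down}), every completion $\vec{u}$ from $\Comp_\delta$ satisfies
$|t\ \vec{u}| \leq |s\ \vec{u}| < \delta$.
\end{proof}

Call two symbols \emph{similar} if they are $\eqpred$-equivalent and have the same type structure
and the same filter.

\begin{lemma}\label{lem:args}
Let $s = \afun\ s_1 \cdots s_n$ and $t = \bfun\ t_1 \cdots t_n$ with $\afun,\bfun$ similar and
$s_i \geqmain t_i$ for all regarded $s_i$.  Then $s \geqmain t$.  If moreover $s_i \grmain t_i$ for
some regarded $s_i$, then $s \grmain t$.
\end{lemma}

\begin{proof}
Appending a completion to both terms preserves the hypotheses, so we may assume that $s$ and $t$ are
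calls.  As $s$ is ready at $|s|$, so is $t$, by Lemma~\ref{lem:basic}(\ref{it:down}).  By
Lemma~\ref{lem:basic}(\ref{it:weight}) we have $\key(s) \geq \key(t)$, strictly under the additional
hypothesis.  Now apply Lemma~\ref{lem:greedy}.
\end{proof}

\begin{corollary}\label{cor:mono}
The relation $\geqmain$ is closed under contexts.
\end{corollary}

\begin{proof}
Let $s \geqmain t$.  Then $s\ u \geqmain t\ u$ by definition.  Also $u\ s \geqmain u\ t$: if $u$ is
headed by a function symbol this is Lemma~\ref{lem:args}, and otherwise all ranks involved are $0$.
\end{proof}

\section{The constrained ordering for LCSTRSs}\label{sec:constrained}

We now recall Kop's constrained ordering and show that $(\geqmain,\grmain)$ covers it.

\subsection{Ingredients}\label{sec:ingredients}

In an LCSTRS~\cite{guo:kop:24}, some function symbols are \emph{theory symbols}.  These take only
arguments of base type, and those of arity $0$ are the \emph{values}.  A \emph{theory term} is built
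from theory symbols and variables.  A step $\arrcalc$ replaces a base-type subterm
$\afun\ v_1 \cdots v_n$, where $\afun$ is a theory symbol, $n > 0$ and the $v_i$ are values, by the
value it denotes.  This relation is terminating, confluent and closed under substitution.  Every
ground theory term of base type normalizes to a value.

The ordering has the following parameters:
\begin{itemize}
\item a precedence $\geqpred$ on the non-value symbols, which as before is well-founded and has
  bounded arities in each class;
\item a filter $\filter$ (in~\cite{kop:24} theory symbols must regard all their arguments, but we
  will not need this);
\item on the values of each sort, a well-founded ordering $\grsort$ and a quasi-ordering $\geqsort$,
  where $v \geqsort w$ is only allowed if $v \grsort w$, or $v = w$, or both are $\grsort$-minimal.
\end{itemize}
For base-type theory terms $s,t$ with variables in $L$, we write $\varphi \Vdash s \grsort t$ if
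$(s\gamma)\nf \grsort (t\gamma)\nf$ for all $\gamma$ admissible for $\varphi,L$, and likewise for
$\geqsort$.

\subsection{Relations}\label{sec:relations}

The relations $\geqth$, $\grth$ and $\rpoth$ are the least ones closed under the clauses below.  The
first two only relate terms of equal type structure.  The clauses for $s \geqth t$ are:
\begin{description}
\item[$\succeq$Theory] $s,t$ are theory terms of the same sort with variables in $L$, and
  $\varphi \Vdash s \geqsort t$.
\item[$\succeq$Eq] $s\nf = t\nf$.
\item[$\succeq$Mono] $s = x\ s_1 \cdots s_n$ is not a theory term, $t = x\ t_1 \cdots t_n$, and
  $s_i \geqth t_i$ for all $i$.
\item[$\succeq$Args] $s = \afun\ s_1 \cdots s_n$ is not a theory term,
  $t = \bfun\ t_1 \cdots t_n$ with $\afun,\bfun$ similar, and $s_i \geqth t_i$ for all regarded
  $s_i$.
\item[$\succeq$Greater] $s \grth t$.
\end{description}
The clauses for $s \grth t$ are:
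\begin{description}
\item[$\succ$Theory] As $\succeq$Theory, with $\varphi \Vdash s \grsort t$ instead.
\item[$\succ$Args] As $\succeq$Args, and in addition $s_i \grth t_i$ for some regarded $s_i$.
\item[$\succ$Rpo] $s \rpoth t$.
\end{description}
In $s \rpoth t$ the type of $t$ is arbitrary.  We require that $s = \afun\ s_1 \cdots s_n$ is not a
theory term, that
\begin{equation}\label{eq:missing}
\{n+1,\dots,m\} \subseteq \filter(\afun), \quad\text{where $m$ is the arity of $\afun$,}
\tag{$*$}
\end{equation}
and that one of these clauses applies:
\begin{description}
\item[$\rpo$Select] $s_i \geqth t$ for some regarded $s_i$.
\item[$\rpo$Appl] $t = t_0\ t_1 \cdots t_k$ and $s \rpoth t_j$ for $0 \leq j \leq k$.
\item[$\rpo$Copy] $t = \bfun\ t_1 \cdots t_k$ with $\afun \grpred \bfun$, and $s \rpoth t_j$ for all
  regarded $t_j$.
\item[$\rpo$Lex] $t = \bfun\ t_1 \cdots t_k$ with $\afun \eqpred \bfun$, and for some
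  $i \in \filter(\afun)$ with $i \leq \min(n,k)$:
  \begin{itemize}
  \item $\filter(\afun)$ and $\filter(\bfun)$ agree on $\{1,\dots,i\}$;
  \item $s_j \geqth t_j$ for all regarded $t_j$ with $j < i$, and $s_i \grth t_i$;
  \item $s \rpoth t_j$ for all regarded $t_j$ with $j > i$.
  \end{itemize}
\item[$\rpo$Th] $t$ is a base-type theory term and $\Var(t) \subseteq L$.
\end{description}

\begin{remark}\label{rem:corrections}
Two of these premises are missing from the printed clauses in~\cite[Section~3.2]{kop:24}.  To see
that both are needed, take non-theory symbols $\afun,\bfun :: \iota \arrtype \iota$ and
$\cfun :: \iota$, the constraint true, and $L = \emptyset$.
\begin{itemize}
\item The premise for $j = 0$ in $\rpo$Appl is used in the proof of~\cite[Lemma~10]{kop:24}.
  Without it, $\afun \grpred \cfun$ gives $\afun\ \cfun \succ \cfun$ and then
  $\afun\ \cfun \succ \afun\ \cfun$.
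\item Condition \eqref{eq:missing} is stated in~\cite{kop:24} only for the unconstrained ordering.
  Without it, let $\cfun \grpred \afun \grpred \bfun$, $\filter(\afun) = \emptyset$ and
  $\filter(\bfun) = \{1\}$.  Then $\rpo$Copy gives $\afun \succeq \bfun$ and
  $\cfun \succ \afun\ \cfun$, and $\rpo$Select gives $\bfun\ \cfun \succ \afun\ \cfun$.  A pair as
  in Definition~\ref{def:redpair} would have
  $\afun\ \cfun \geqmain \bfun\ \cfun \grmain \afun\ \cfun$, which is impossible.
\end{itemize}
Our other changes can only enlarge the relations.  The printed $\succeq$Mono repeats the arguments
$s_i$ in $t$.  The printed $\rpo$Select and $\rpo$Appl have $\grth$ in their premises, and these
premises imply ours: for the first use $\succeq$Greater, and for the second note that, given
\eqref{eq:missing}, $\succ$Args is subsumed by $\rpo$Lex with $\rpo$Select.
\end{remark}

\subsection{Coverage}

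As in~\cite{kop:24}, we extend the precedence by placing the values strictly below all other
symbols.  Among values, we let $v \geqpred w$ if $\hgt(v) \geq \hgt(w)$, where
$\hgt(v) = \sup\{\hgt(w)+1 \mid v \grsort w\}$.  This is again a precedence.  Moreover,
$v \grsort w$ implies $v \grpred w$, and $v \geqsort w$ implies $v \geqpred w$.

We apply Section~\ref{sec:unconstrained} to this precedence; every term of the LCSTRS remains a term
when sorts are identified.  A value is a call that is ready at every stage, so
Lemma~\ref{lem:greedy} gives:
\begin{description}
\item[(V)] $v \grsort w$ implies $v \grmain w$, and $v \geqsort w$ implies $v \geqmain w$.  A call
  that is not a value has a greater rank than every value.
\end{description}
In particular, ${\arrcalc} \subseteq {\geqmain}$ by Corollary~\ref{cor:mono}.

Fix $\varphi$, $L$ and an admissible substitution $\gamma$, and write $\ins{s}$ for $(s\gamma)\nf$.
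Note that $\ins{\afun} = \afun$.  For any term $s = s_0\ s_1 \cdots s_n$ we have:
\begin{description}
\item[(N)] $\ins{s_0}\ \ins{s_1} \cdots \ins{s_n} \geqmain \ins{s}$, and the two sides are identical
  if $s$ is not a theory term.
\end{description}
Indeed, the left-hand side normalizes to $\ins{s}$, which gives the first claim.  Its only possible
redex is the whole term, because the $\ins{s_i}$ are normal and redexes have base type.  If $s$
contains a non-theory symbol, then so does the left-hand side, which is therefore normal.

\begin{lemma}\label{lem:cover}
For all terms $s,t$:
\begin{itemize}
\item $s \geqth t$ implies $\ins{s} \geqmain \ins{t}$;
\item $s \grth t$ implies $\ins{s} \grmain \ins{t}$;
\item $s \rpoth t$ implies $\ins{t} \in \Comp_{|\ins{s}\,\vec{u}|}$ for every completion $\vec{u}$
  of $\ins{s}$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove the three claims together, by induction on derivations.
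\begin{itemize}
\item $\succeq$Theory and $\succ$Theory follow from (V).  For $\succeq$Eq we have
  $\ins{s} = \ins{t}$.  For $\succeq$Greater use the induction hypothesis and
  ${\grmain} \subseteq {\geqmain}$.
\item $\succeq$Mono: by (N), the induction hypothesis and Corollary~\ref{cor:mono},
  \[ \ins{s} = \ins{x}\ \ins{s_1} \cdots \ins{s_n} \geqmain
     \ins{x}\ \ins{t_1} \cdots \ins{t_n} \geqmain \ins{t}. \]
\item $\succeq$Args and $\succ$Args: by (N), the induction hypothesis and Lemma~\ref{lem:args},
  \[ \ins{s} = \afun\ \ins{s_1} \cdots \ins{s_n} \geqmain
     \bfun\ \ins{t_1} \cdots \ins{t_n} \geqmain \ins{t}, \]
  and for $\succ$Args the first $\geqmain$ can be replaced by $\grmain$.
\end{itemize}
In the remaining cases, $s = \afun\ s_1 \cdots s_n$ satisfies \eqref{eq:missing} and is not a theory
term, so $\afun$ is not a value.  Take any completion $\vec{u}$ of $\ins{s}$.  By (N),
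$r := \ins{s}\ \vec{u}$ is the call $\afun\ \ins{s_1} \cdots \ins{s_n}\ \vec{u}$.  Put
$\delta = |r|$.  Since $r$ is ready at $\delta$, the set $\Comp_\delta$ contains every regarded
$\ins{s_i}$ and, by \eqref{eq:missing}, all of $\vec{u}$.  We use freely that $\Comp_\delta$ is
closed under application and downward closed under $\geqmain$
(Lemma~\ref{lem:basic}(\ref{it:down})).
\begin{itemize}
\item $\succ$Rpo: the induction hypothesis gives $\ins{t} \in \Comp_\delta$.  So
  $\ins{t}\ \vec{u} \in \Comp_\delta$, that is, $|\ins{t}\ \vec{u}| < \delta = |\ins{s}\ \vec{u}|$.
\item $\rpo$Select: we have $\ins{s_i} \in \Comp_\delta$, and $\ins{s_i} \geqmain \ins{t}$ by the
  induction hypothesis.  So $\ins{t} \in \Comp_\delta$.
\item $\rpo$Th: $\ins{t}$ is a value, so $|\ins{t}| < \delta$ by (V).
\item $\rpo$Appl: by the induction hypothesis $\Comp_\delta$ contains all $\ins{t_j}$.  Hence it
  contains $\ins{t_0} \cdots \ins{t_k}$, and by (N) also $\ins{t}$.
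\item $\rpo$Copy and $\rpo$Lex: by (N) it suffices to show that
  $\bfun\ \ins{t_1} \cdots \ins{t_k} \in \Comp_\delta$.  So let $r'$ be a call obtained by
  completing this term with members of $\Comp_\delta$.  We need $|r'| < \delta$, which follows from
  Lemma~\ref{lem:greedy} once we check its two hypotheses.

  First, $r'$ is ready at $\delta$.  For each regarded $t_j$, either $s \rpoth t_j$ is a premise, or
  $s_j$ is regarded and $s_j \geqth t_j$ or $s_j \grth t_j$ is a premise.  In both cases the
  induction hypothesis yields $\ins{t_j} \in \Comp_\delta$.

  Second, $\key(r) > \key(r')$.  For $\rpo$Copy this holds because $\afun \grpred \bfun$.  For
  $\rpo$Lex we have $[\afun] = [\bfun]$, and the filters agree up to $i$.  By the induction
  hypothesis and Lemma~\ref{lem:basic}(\ref{it:weight}), the entries for positions $j < i$ do not
  increase, and the entry for position $i$ decreases.
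  \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
For every LCSTRS and all parameters as in Section~\ref{sec:ingredients}, the pair $(\succeq,\succ)$
defined in Section~\ref{sec:relations} is a constrained reduction pair.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, $\geqmain$ covers $\succeq$ and $\grmain$ covers $\succ$.  Reflexivity,
well-foundedness and both compatibility inclusions are in Lemma~\ref{lem:basic}.  Monotonicity is
Corollary~\ref{cor:mono}, and ${\arrcalc} \subseteq {\geqmain}$ was noted after (V).  All of this is
preserved when the relations are restricted to LCSTRS terms of equal type.
\end{proof}

\begin{remark}
We did not use the unconstrained HORPO of~\cite[Section~2]{kop:24}, but its well-foundedness (with
the premise for $t_0$ restored in Rpo-appl) follows from Theorem~\ref{thm:main}.  Treat all its
symbols as non-theory symbols.  Replace each variable by a fresh non-theory symbol that regards all
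its arguments and is comparable only to itself.  Then Eq-mono and Eq-args become instances of
$\succeq$Args, Gr-mono and Gr-args become instances of $\succ$Args, and every other clause becomes
an instance of its namesake above.  An infinite descending sequence would therefore give an infinite
$\succ_{\mathrm{true}}^{\emptyset}$-sequence of ground terms, which the theorem excludes.
\end{remark}

\end{document}
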